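# A short proof of correctness and convergence for sampling-based viability approximation in linear sampled-data systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampled-data system must respect its constraints at all times, although its input changes only at the sampling instants. The states from which this is possible form its viability kernel. For linear dynamics, compact convex constraints and a finite horizon, Kaynama, Gillula and Tomlin approximate this set in $\mathbb R^n$ by searching along $N$ random rays. We give a short, self-contained proof that their algorithm is conservative, and that its expected volume error relative to a tightened kernel, multiplied by $N^{2/(n-1)}$, has a finite limit. For the limit we assume that $n\ge2$, that the rays start in the interior of the tightened kernel, that their directions are independent with a common density bounded away from zero (and continuous if $n=2$), and that the numerical errors are $o(N^{-2/(n-1)})$. The kernel need not be smooth. No result on random polytopes is used: the rate follows from a double-counting inequality and a local rescaling.

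## 1 Introduction

A digital controller holds its input constant between measurements while the plant keeps moving. A certificate of safety must therefore cover the whole trajectory, and any approximation of the set of safe initial states must err on the inside.

Kaynama, Gillula and Tomlin [1], extending [2], build such an approximation by bisection along random rays. Their main result has two parts: the computed polytope lies in the viability kernel [1, Thms. 1 and 2], and its volume error, less a fixed loss due to sampling in time, obeys a limit law at the scale $N^{-2/(n-1)}$ [1, Prop. 1]. The first part is elementary. The second rests on a long theorem of stochastic geometry. We prove both directly.

### 1.1 Related Work

The convergence proof in [1] invokes the formula of Schütt and Werner [3] for the volume missed by the convex hull of random boundary points. That paper has about 180 pages and assumes both inner and outer rolling balls. Reitzner [4] treats $C^2$ boundaries of positive curvature. The closest result to ours is that of Böröczky, Fodor and Hug [5], who need only an inner rolling ball and reduce the problem to the known case of the Euclidean ball. Both [4] and [5] also cover the other intrinsic volumes. Uniform sampling on the boundary of a simple polytope is treated in [6].

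Viability kernels often have corners and need not be simple polytopes. In [1] the kernel is smoothed, and the smoothing is removed after $N\to\infty$ without an estimate justifying the exchange of limits. We know of no earlier proof covering every convex body.

Several of our ingredients have precedents. Integrating a pointwise limit over the points of second-order differentiability is the strategy of Schütt [7] and of [5]. Rescaling a random hull to a Poisson model with paraboloids is developed in [8], and a local coupling with the Poisson–Delaunay model appears in [9]. Estimates by empty caps are classical [10]. The reciprocity between the size of a cap and the size of a set of slopes underlies Aleksandrov's estimate for the Monge–Ampère equation [11] and the Mahler-type arguments of Arya, da Fonseca and Mount [12].

### 1.2 Summary of Contributions

The main simplification is Lemma 2, a deterministic inequality that bounds the interpolation error of a convex function by the sizes of its empty sublevel sets. It supplies the uniform integrability for which [5] uses a rolling ball. What remains is a limit at a single point, whose dependence on curvature follows from a linear change of variables. No smoothing, integral-geometric formula or computation for the ball is needed.

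We also settle two details of [1]. Its printed discretization margins omit one term, and we show that the algorithm is safe with these margins nonetheless. Its convergence statement leaves the order of three limits unspecified, and we give a sufficient condition on them, with an example showing that some condition is necessary.

Section 2 sets up the problem and Section 3 recalls the algorithm. Section 4 gives the guarantees, Section 5 two examples, and Section 6 concludes. The geometric part of the convergence proof is in the Appendix.

## 2 Problem Formulation

Let
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,$$
with state constraint $\mathcal K$. Both $\mathcal K$ and $\mathcal U$ are nonempty, compact and convex. Fix a horizon $\tau>0$ and a sampling interval $\delta>0$, and put $N_\delta=\lceil\tau/\delta\rceil$. An *input* takes a constant value $u_k\in\mathcal U$ on each interval $[k\delta,(k+1)\delta)$. We write $x_k=x(k\delta)$.

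**Definition 1.** The *viability kernel* $\operatorname{Viab}(\mathcal K)$ consists of the initial states for which some input keeps $x(t)\in\mathcal K$ throughout $[0,\tau]$.

### 2.1 Preliminaries and Notation

Fix a norm $\|\cdot\|$ and $M>0$ with $\|Ax+Bu\|\le M$ on $\mathcal K\times\mathcal U$. The closed balls about $0$ for this norm and for $\|\cdot\|_\infty$ are $\mathcal B(r)$ and $\mathcal B_\infty(r)$. Matrix norms are the induced ones. Minkowski addition and erosion are written $\oplus$ and $\ominus$. The symbol $|\cdot|$ denotes Euclidean length or Lebesgue measure.

Put $\mathcal K_\downarrow=\mathcal K\ominus\mathcal B(M\delta)$. The algorithm aims at the *tightened kernel*
$$\mathcal C=\{x_0:\ \text{some input gives }x_k\in\mathcal K_\downarrow\text{ for }0\le k\le N_\delta\}.$$
Trajectories depend linearly on the initial state and the input. Hence $\operatorname{Viab}(\mathcal K)$ and $\mathcal C$ are projections of compact convex sets, and are themselves compact and convex.

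Beyond basic convexity, measure theory and probability, we use only Alexandrov's theorem [13, Sec. 6.4]: a convex function $\phi:\mathbb R^d\to\mathbb R$ has, at almost every $x$, an expansion
$$\phi(x+z)=\phi(x)+\nabla\phi(x)\cdot z+\tfrac12z^\top D^2\phi(x)z+o(|z|^2).$$

## 3 Methodology

### 3.1 Overview of the Algorithm

The algorithm of [1] starts from $v_0\in\operatorname{Viab}(\mathcal K)$ and draws unit vectors $\theta_1,\dots,\theta_N$. On the ray from $v_0$ in direction $\theta_i$, it bisects between $v_0$ and $\partial\mathcal K$, using the test below, to obtain a point $v_i$. Its output is
$$\mathcal V_N=\operatorname{conv}\{v_0,\dots,v_N\}.$$

We need two properties of the bisection. The point $v_i$ is accepted by the test or equals $v_0$. It also lies within the tolerance $\epsilon$ of a point that is rejected or belongs to $\partial\mathcal K$. Both hold whenever the recursion printed in [1] returns. Both also hold if one stops as soon as the bracket is shorter than $\epsilon$, which ensures termination.

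### 3.2 Checking Point Feasibility

#### 3.2.1 Dealing With Discretization Error

The exact dynamics are $x_{k+1}=\Phi x_k+\Psi Bu_k$, where
$$\Phi=\sum_{i\ge0}\frac{A^i\delta^i}{i!},\qquad \Psi=\sum_{i\ge0}\frac{A^i\delta^{i+1}}{(i+1)!}.$$
Keeping the terms with $i\le\zeta$ gives matrices $\hat\Phi,\hat\Psi$ and nominal states $\hat x_k$, with $\hat x_0=x_0$. The order is chosen so that $\|A\|_\infty\delta<\zeta+2$. Put $E=\Psi-\hat\Psi$ and
$$\psi=\frac{(\|A\|_\infty\delta)^{\zeta+1}}{(\zeta+1)!}\Big(1-\frac{\|A\|_\infty\delta}{\zeta+2}\Big)^{-1},\qquad \psi'=\frac{\psi\delta}{\zeta+2}.$$
Comparison with a geometric series gives $\|\Phi-\hat\Phi\|_\infty\le\psi$ and $\|E\|_\infty\le\psi'$. Since $\Phi$ and $\hat\Phi$ commute,
$$\|\Phi^k-\hat\Phi^k\|_\infty\le a_k:=\sum_{l=0}^{k-1}\binom kl\|\hat\Phi^l\|_\infty\psi^{k-l}.$$
With $\beta=\max_{u\in\mathcal U}\|Bu\|_\infty$, the margins of [1] are $\gamma_0=0$, $\gamma_1=\psi\|x_0\|_\infty+\psi'\beta$, and
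$$\gamma_k=a_k\|x_0\|_\infty+\beta\sum_{i=1}^{k-1}\big[a_i\|\hat\Psi\|_\infty+(\|\hat\Phi\|_\infty+\psi)^i\psi'\big]\qquad(k\ge2).$$
The test *accepts* $x_0$ if some input gives
$$\hat x_k\oplus\mathcal B_\infty(\gamma_k)\subseteq\mathcal K_\downarrow,\qquad 0\le k\le N_\delta.\tag{1}$$

Solving the two recursions yields
$$x_k-\hat x_k=(\Phi^k-\hat\Phi^k)x_0+\sum_{i=0}^{k-1}\big[(\Phi^i-\hat\Phi^i)\hat\Psi+\Phi^iE\big]Bu_{k-1-i}.$$
For $k\ge2$ the margin leaves out the term $i=0$. Separating that term, we have for all $k\ge1$
$$\|x_k-\hat x_k-EBu_{k-1}\|_\infty\le\gamma_k,\qquad \|x_k-\hat x_k\|_\infty\le\gamma_k+\gamma_1.\tag{2}$$

#### 3.2.2 Dealing With Inter-Sampling Behavior

The erosion by $M\delta$ absorbs both the omitted term and the motion between samples.

**Theorem 1.** *Every accepted point belongs to $\operatorname{Viab}(\mathcal K)$.*

*Proof.* Take an input satisfying (1) and put $\mathcal W=\mathcal B_\infty(\gamma_1)\oplus\mathcal B(M\delta)$. For $w\in\mathcal W$, both points $\hat x_1\pm w$ lie in $\mathcal K$. Subtracting the velocities there gives $\|Aw\|\le M$. In particular $\|A\|\delta\le1$.

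Consequently $E=AE'$, where $E'=\sum_{i>\zeta}A^{i-1}\delta^{i+1}/(i+1)!$ has norm at most $(e-2)\delta^2<\frac34\delta^2$. For $u\in\mathcal U$ put $v=Ax_0+Bu$. Then
$$EBu=A(E'v-Ex_0),\qquad \|E'v\|\le\tfrac34\delta\cdot M\delta,\qquad \|Ex_0\|_\infty\le\tfrac12\delta\gamma_1.$$
Thus $E'v-Ex_0\in\frac34\delta\mathcal W$ and $\|EBu\|\le\frac34M\delta$. By (1) and (2), $x_k\oplus\mathcal B(M\delta/4)\subseteq\mathcal K$ for $0\le k\le N_\delta$.

On a sampling interval, $\ddot x=A\dot x$, and $\|\dot x\|\le M$ at both ends. Starting from the nearer end gives $\|\ddot x\|\le\sqrt e\,M/\delta$ throughout. The trajectory therefore stays within $\frac{\delta^2}{8}\cdot\sqrt e\,M/\delta<M\delta/4$ of its chord. By convexity it stays in $\mathcal K$. ∎

## 4 Conservatism and Convergence

### 4.1 Algorithm Correctness

**Theorem 2.** *If $v_0\in\operatorname{Viab}(\mathcal K)$, then $\mathcal V_N\subseteq\operatorname{Viab}(\mathcal K)$ for every $N$ and every choice of directions.*

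*Proof.* As in [1], the kernel is convex, and by Theorem 1 it contains every $v_i$. ∎

### 4.2 Algorithm Convergence

The error studied in [1] is $\operatorname{vol}\operatorname{Viab}(\mathcal K)-\operatorname{vol}\mathcal V_N$, less the fixed loss $\operatorname{vol}\operatorname{Viab}(\mathcal K)-\operatorname{vol}\mathcal C$. That is,
$$\epsilon_{\rm vol}(N,\zeta,\epsilon)=\operatorname{vol}\mathcal C-\operatorname{vol}\mathcal V_N.$$
From now on $v_0\in\operatorname{int}\mathcal C$. This is implicit in [1], whose proof needs the rays to parametrize the boundary bijectively. Let
$$g(y)=\inf\{t>0:y\in t(\mathcal C-v_0)\}$$
be the gauge of $\mathcal C-v_0$. Exact computation would produce the polytope and the error
$$\mathcal P_N=v_0+\operatorname{conv}\Big\{0,\frac{\theta_1}{g(\theta_1)},\dots,\frac{\theta_N}{g(\theta_N)}\Big\},\qquad \Delta_N=\operatorname{vol}\mathcal C-\operatorname{vol}\mathcal P_N.$$

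**Lemma 1.** *If $v_0\in\operatorname{int}\mathcal C$, then $\epsilon_{\rm vol}=\Delta_N+O(\psi+\epsilon)$ as $\zeta\to\infty$ and $\epsilon\to0$, uniformly in $N$ and in the directions.*

*Proof.* Let $\mathcal C_j\supseteq\mathcal C$ be the tightened kernel for $j\le N_\delta$ steps. Since $\Phi$ is invertible, $x\in\operatorname{int}\mathcal C_j$ implies
$$\Phi x\in\operatorname{int}\big(\mathcal C_{j-1}\oplus(-\Psi B\mathcal U)\big)=(\operatorname{int}\mathcal C_{j-1})\oplus(-\Psi B\mathcal U).$$
The equality holds because an open convex set is the interior of its closure. So $x$ can be steered into $\operatorname{int}\mathcal C_{j-1}$. Iterating from $v_0$, we get an input $\bar u$ whose states satisfy $\bar x_k\oplus\mathcal B_\infty(\sigma)\subseteq\mathcal K_\downarrow$ for some $\sigma>0$ and all $k\le N_\delta$.

Let $\Gamma$ be three times the maximum of $\gamma_k$ over $k\le N_\delta$ and $x_0\in\mathcal K$. Then $\eta:=\Gamma/\sigma=O(\psi)$, and we may assume $\eta<1$. Given a pair $(x_0,u)$, consider the mixture $(1-\eta)(x_0,u)+\eta(v_0,\bar u)$, with states $y_k$.

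- If $u$ witnesses $x_0\in\mathcal C$, then $y_k\oplus\mathcal B_\infty(\Gamma)\subseteq\mathcal K_\downarrow$. By (2), $y_0$ is accepted.
- If $u$ witnesses that $x_0$ is accepted, then $x_k\in\mathcal K_\downarrow\oplus\mathcal B_\infty(\Gamma)$ by (2). Hence $y_k\in\mathcal K_\downarrow$, and $y_0\in\mathcal C$.

Thus $g(x-v_0)\le(1-\eta)^{-1}$ at accepted points, while $g(x-v_0)\ge1-\eta$ at rejected points and on $\partial\mathcal K$. As $g$ is Lipschitz, $g(v_i-v_0)=1+O(\psi+\epsilon)$ for all $i\ge1$. So $\mathcal V_N$ lies between two dilates of $\mathcal P_N$ about $v_0$ with ratios $1+O(\psi+\epsilon)$. ∎

**Proposition 1 (Rate of Convergence).** *Let $n\ge2$, $d=n-1$ and $v_0\in\operatorname{int}\mathcal C$. Let the directions be independent with a common density $f\ge f_0>0$ on the sphere, continuous if $n=2$. There is a finite constant $c=c(\mathcal C,v_0,f)$ such that*
$$N^{2/d}\,\mathbb E\,\epsilon_{\rm vol}(N,\zeta,\epsilon)\longrightarrow c$$
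*whenever $N,\zeta\to\infty$ and $\epsilon\to0$ with $N^{2/d}(\psi+\epsilon)\to0$. The same holds if $\zeta\to\infty$ and $\epsilon\to0$ are taken first.*

*If $n\ge3$, then $N^{2/d}\epsilon_{\rm vol}$ itself tends to $c$ in $L^1$, and*
$$c=\alpha_d\int_{\partial\mathcal C}\kappa^{1/d}f_\partial^{-2/d}\,dS.\tag{3}$$
*Here $\alpha_d>0$ depends only on $d$, $\kappa$ is the Gauss–Kronecker curvature (defined almost everywhere), and $f_\partial$ is the surface density of the point where a ray meets $\partial\mathcal C$.*

*If $n=2$, then, with $f$ and $g$ regarded as functions of the polar angle,*
$$c=\frac12\int g^{-3}f^{-2}\,dm,\tag{4}$$
*where $m$ is the finite nonnegative measure $g+g''$, in the sense of distributions.*

The error is random, and the proof in [1] identifies it with its expectation; we have made the expectation explicit. Our $c$ corresponds to the constant attached to $\mathcal C$ and the sampling law in the appendix of [1], which is then renamed $c_n(\operatorname{Viab}(\mathcal K),M\delta)$. The hypotheses on $f$ cover every positive continuous density, including the uniform one and each fixed von Mises–Fisher density.

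By Lemma 1, it suffices to prove the proposition with $\Delta_N$ in place of $\epsilon_{\rm vol}$. The Appendix does so for an arbitrary convex body $\mathcal C$.

## 5 Examples

### 5.1 A Ball: The Limits Cannot Be Unrestricted

Take $A=0$, $B=0$, the Euclidean norm, $M\delta=1/3$ and $v_0=0$, with $\mathcal K$ the unit ball. The test accepts exactly the ball $\mathcal C$ of radius $2/3$. Bisection returns the same dyadic radius $r_\epsilon<2/3$ on every ray, so
$$\epsilon_{\rm vol}\ge\big((2/3)^n-r_\epsilon^n\big)\operatorname{vol}\mathcal K>0\quad\text{for all }N,\zeta.$$
If $N$ grows fast enough as $\epsilon\to0$, the normalized error diverges. The limit in [1, Prop. 1] therefore cannot be read as an unrestricted joint limit.

### 5.2 Polytopic Constraints

If $\mathcal K$ and $\mathcal U$ are polytopes, so are $\mathcal K_\downarrow$ and $\mathcal C$. For $n\ge3$, (3) gives $c=0$. In the plane the corners contribute. For $\mathcal C=[-1,1]^2$, $v_0=0$ and uniform directions, $m$ has four atoms of mass $\sqrt2$, at which $g=1/\sqrt2$. Hence $c=32\pi^2$, although $\kappa=0$ almost everywhere. This is why the planar case has its own formula.

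## 6 Conclusions and Future Work

Correctness of the algorithm follows from convexity and a chord estimate. Under the hypotheses of Proposition 1, its limit law holds without regularity of the tightened kernel and can be proved without the theory of random polytopes. Theorem 2 also covers the adaptive sampling heuristics of [1]. Proposition 1 does not, since it assumes independent directions, and we leave their rates to future work.

## Appendix: Proof of Proposition 1

Translate $\mathcal C$ so that $v_0=0$. Sections A.1–A.4 treat $n\ge3$, and Section A.5 treats $n=2$.

### A.1 From Bodies to Functions

Choose finitely many boundary points of $\mathcal C$ whose hull contains $\frac12\mathcal C$ in its interior. This property survives small displacements of the points, and a fixed neighborhood of each is missed by the sample with exponentially small probability. We may therefore replace $\mathcal P_N$ by $\operatorname{conv}(\mathcal P_N\cup\frac12\mathcal C)$. The gauge $g_N$ of this set satisfies $g\le g_N\le2g$, and equals $g$ on the sampled rays.

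Split space into the $2n$ cones over the facets of $[-1,1]^n$. It suffices to treat the cone over $Q\times\{1\}$, where $Q=[-1,1]^d$. Put
$$\phi(x)=g(x,1),\qquad\phi_N(x)=g_N(x,1).$$
The volume missed in this cone is
$$\frac1n\int_Q\big(\phi^{-n}-\phi_N^{-n}\big)\,dx.\tag{5}$$
For a constant $L$ depending only on $\mathcal C$, both functions are convex and $L$-Lipschitz on $\mathbb R^d$, and $0\le\phi_N-\phi\le L$ on $Q$. They agree on the set $Z$ of points $z\in Q$ for which $(z,1)$ lies on a sampled ray. Each ray produces such a point with sub-probability density
$$\rho(z)=f\Big(\frac{(z,1)}{|(z,1)|}\Big)\,|(z,1)|^{-n}\ge\rho_0>0.$$

### A.2 A Double-Counting Inequality

For a slope $p\in\mathbb R^d$, define the sample-free sublevel set
$$S_p=\{x\in Q:\ \phi(x)-p\cdot x<\phi(z)-p\cdot z\ \text{ for all }z\in Z\}.$$

**Lemma 2.** *For every realization of the sample,*
$$\int_Q(\phi_N-\phi)^d\,dx\le(4d)^d\,d!\int_{|p|\le3L\sqrt d}|S_p|^2\,dp.$$

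*Proof.* Fix $x\in Q$ with $t=\phi_N(x)-\phi(x)>0$. Let $\ell$ be an affine function supporting $\phi_N$ at $x$. Its slope $p_0$ has length at most $L$. The set
$$D=\{y\in Q:\phi(y)<\ell(y)\}$$
is convex, contains $x$ and misses $Z$. Since $\ell-\phi$ is $2L$-Lipschitz, $D$ contains the cube $x+s(Q-x)$ with $s=t/(5L\sqrt d)$. Put
$$W=\{q\in\mathbb R^d:\ |q\cdot(y-y')|\le t/2\ \text{ for all }y,y'\in\overline D\}.$$
The cube forces $|q|\le t/(4s)$ on $W$, so $p_0+W$ lies in the ball of radius $3L\sqrt d$.

Take a simplex of largest volume in $\overline D$, with edge vectors $e_1,\dots,e_d$ at a vertex $y_0$. By maximality, each point of $\overline D$ has the form $y_0+\sum\lambda_je_j$ with $|\lambda_j|\le1$. So $W$ contains all $q$ with $|q\cdot e_j|\le t/(4d)$ for every $j$. As $|D|\ge|\det(e_1,\dots,e_d)|/d!$, this gives
$$|W|\,|D|\ge\frac{t^d}{(2d)^d\,d!}.\tag{6}$$

We claim that $\frac12(x+D)\subseteq S_{p_0+q}$ for every $q\in W$. Let $y\in\frac12(x+D)$ and $z\in Z$. Concavity gives $(\ell-\phi)(y)>t/2$. The segment from $y$ to $z$ leaves $D$ at a point $b\in\overline D$ with $\ell(b)=\phi(b)$. The convex function $F(\xi)=\phi(\xi)-\ell(\xi)-q\cdot\xi$ satisfies
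$$F(b)-F(y)=(\ell-\phi)(y)-q\cdot(b-y)>0.$$
Hence $F(z)\ge F(b)>F(y)$, which proves the claim.

So for each $p\in p_0+W$, the set $S_p$ contains $x$ and has measure at least $2^{-d}|D|$. By (6),
$$\int_{|p|\le3L\sqrt d}\mathbf 1_{S_p}(x)\,|S_p|\,dp\ge\frac{t^d}{(4d)^d\,d!}.$$
Integrate over $x$. ∎

For fixed $p$ and $0<s<|Q|$, choose a level $a$ of the function $F(x)=\phi(x)-p\cdot x$ on $Q$ with $|\{F<a\}|\le s\le|\{F\le a\}|$. If $|S_p|>s$, no sample lies in $\{F\le a\}$. Thus $\mathbb P(|S_p|>s)\le e^{-N\rho_0s}$ and $\mathbb E|S_p|^2\le2/(N\rho_0)^2$. Lemma 2 now yields
$$\sup_N\ \mathbb E\int_Q\big[N^{2/d}(\phi_N-\phi)\big]^d\,dx<\infty.\tag{7}$$

### A.3 The Limit at One Point

Let $\Pi$ be a Poisson process of unit intensity in $\mathbb R^d$. For a positive semidefinite matrix $H$, put $q_H(z)=\frac12z^\top Hz$ and
$$Y_H=\inf\sum_j\lambda_jq_H(z_j),$$
the infimum being over finite convex combinations $\sum\lambda_jz_j=0$ of points of $\Pi$.

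If each open orthant contains a point of $\Pi$ of length at most $r$, then $0$ is interior to the hull of these points and $Y_I\le r^2/2$. This condition fails with probability exponentially small in $r^d$. Also $Y_I>0$ almost surely. Hence
$$\alpha_d:=\mathbb EY_I\in(0,\infty).$$
Moreover,
$$Y_H\ \text{ has the law of }\ (\det H)^{1/d}\,Y_I.\tag{8}$$
For invertible $H$, this holds because the map $(\det H)^{-1/(2d)}H^{1/2}$ preserves volume, and hence the law of $\Pi$. For singular $H$, let $s\downarrow0$ in $0\le Y_H\le Y_{H+sI}$.

**Lemma 3.** *Let $x\in\operatorname{int}Q$ be a Lebesgue point of $\rho$ at which $\phi$ has a second-order expansion. Then*
$$N^{2/d}(\phi_N-\phi)(x)\longrightarrow\rho(x)^{-2/d}\big(\det D^2\phi(x)\big)^{1/d}\,Y_I$$
*in law. At two distinct such points the convergence is joint, with independent limits.*

*Proof.* Put $H=D^2\phi(x)$ and $h=(N\rho(x))^{-1/d}$. Rescale any function $\chi$ on $\mathbb R^d$ to
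$$\chi^h(z)=h^{-2}\big[\chi(x+hz)-\phi(x)-h\nabla\phi(x)\cdot z\big].$$
Then $\phi^h\to q_H$ locally uniformly. By (8), we must show that $\phi_N^h(0)\to Y_H$ in law.

On every fixed ball, $(Z-x)/h$ converges to $\Pi$ in total variation. Indeed, its binomial count tends to the Poisson count, and the conditional density of each point tends to the uniform density in $L^1$, because $x$ is a Lebesgue point. Letting $R_N\to\infty$ slowly, we can therefore couple the two processes to agree on $\{|z|\le R_N\}$ with probability tending to one. For two distinct centers the counts are multinomial, and the same holds with two independent copies of $\Pi$.

It now suffices to fix a typical realization of $\Pi$ and a small $s>0$, and to show that for all large $N$ this agreement implies $|\phi_N^h(0)-Y_H|\le s$.

*Upper bound.* Choose a convex combination within $s/2$ of the infimum $Y_H$. For large $N$ its points are rescaled samples, so convexity of $\phi_N$ gives
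$$\phi_N^h(0)\le\sum_j\lambda_j\phi^h(z_j)\le Y_H+s.$$

*Lower bound.* If $H$ is singular, then $Y_H=0\le\phi_N^h(0)$. Otherwise take $s<Y_H$. The lower convex envelope of $q_H|_\Pi$ is finite near $0$. Supporting it there gives an affine $\ell$ with $\ell(0)=Y_H$ and $\ell\le q_H$ on $\Pi$. Choose $R$ with $\ell\le q_H$ on the sphere $|z|=R$.

For large $N$ we have $|\phi^h-q_H|<s$ on $\{|z|\le R\}$. The convex set $\{\phi^h<\ell-s\}$ then contains $0$ and misses the sphere. It therefore lies inside the sphere, and it contains no rescaled sample.

Let $\Lambda$ be the linear functional on $\mathbb R^n$ with $\Lambda(\cdot,1)^h=\ell-s$. We have just shown that the convex cone $\{\Lambda>g\}$ meets $\mathbb R^d\times\{1\}$ in a nonempty bounded set free of samples. Such a section generates the whole cone, since a point of the cone with last coordinate at most $0$ would make the section unbounded. Thus the cone contains no sampled ray, and $\Lambda\le1$ on $\mathcal P_N$.

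As $N\to\infty$, $\Lambda$ tends to the tangent functional of $g$ at $(x,1)$, which is at most $g$ everywhere. So eventually $\Lambda\le1$ on $\frac12\mathcal C$ as well. Hence $\Lambda\le g_N$, which gives $\phi_N^h(0)\ge Y_H-s$. ∎

### A.4 Integration

Put $X_N=\frac1nN^{2/d}(\phi^{-n}-\phi_N^{-n})\ge0$. By the mean value theorem, (7) and Lemma 3, the integrals $\mathbb E\int_QX_N^d$ are bounded, and for almost every $x$ the variable $X_N(x)$ converges in law to
$$X(x)=\phi(x)^{-n-1}\rho(x)^{-2/d}\big(\det D^2\phi(x)\big)^{1/d}\,Y_I.$$
The limits are independent at almost every pair of points.

Fix $T>0$ and put $\mu_T=\int_Q\mathbb E\min(X,T)\,dx$. By bounded convergence on $Q$ and on $Q\times Q$, the first two moments of $\int_Q\min(X_N,T)$ tend to $\mu_T$ and $\mu_T^2$. So this integral tends to $\mu_T$ in $L^2$. Truncation costs at most
$$T^{1-d}\,\mathbb E\int_QX_N^d$$
in $L^1$. Because $d\ge2$, this tends to zero as $T\to\infty$, uniformly in $N$. The $\mu_T$ are bounded, since the $\mathbb E\int_QX_N$ are. Therefore
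$$\int_QX_N\,dx\ \xrightarrow{\ L^1\ }\ \alpha_d\int_Q\phi^{-n-1}\rho^{-2/d}(\det D^2\phi)^{1/d}\,dx<\infty.\tag{9}$$
By (5), summing over the $2n$ cones proves the convergence.

To put the constant in the form (3), parametrize $\partial\mathcal C$ by $x\mapsto(x,1)/\phi(x)$. Almost everywhere, the area element is $J=|\nabla g|\phi^{-n}$ and the second fundamental form is $D^2\phi/(\phi|\nabla g|)$. Thus
$$\kappa=(\phi/|\nabla g|)^{n+1}\det D^2\phi,\qquad f_\partial=\rho/J,$$
and $\kappa^{1/d}f_\partial^{-2/d}J$ is the integrand on the right of (9).

### A.5 The Planar Case

For an angle $\theta$, let $a(\theta)$ and $b(\theta)$ be the angular distances to the nearest sampled direction on each side, and put $\omega=ab/2$. With probability $1-o(N^{-2})$, all gaps between consecutive directions are at most $N^{-1/2}$. Work on this event, and let $g_N$ be the gauge of $\mathcal P_N$.

On each gap, $g_N$ is the restriction of a linear function, so $g_N''+g_N=0$. The difference $w=g_N-g\ge0$ vanishes at the ends, is uniformly $o(1)$, and satisfies $w''+w=-m$. The function $\omega$ also vanishes at the ends, and $\omega''=-1$. Two integrations by parts on the gap give
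$$\int\omega\,dm=\int(1-\omega)\,w\,d\theta.$$
Since $g$ varies by a factor $1+o(1)$ on each gap, summing over the gaps yields, uniformly on the event,
$$\Delta_N=\frac12\int(g^{-2}-g_N^{-2})\,d\theta=(1+o(1))\,\frac12\int g^{-3}ab\,dm.$$
Both $\Delta_N$ and the last integral are always bounded, so the exceptional event contributes $o(N^{-2})$ to their expectations.

For each fixed $\theta$, continuity of $f$ gives
$$\mathbb P(Na>s,\ Nb>t)\longrightarrow e^{-f(\theta)(s+t)}\qquad(s,t>0),$$
and these probabilities are at most $e^{-f_0(s+t)}$. Integrating in $s$ and $t$ shows that $N^2\,\mathbb E[ab]$ is at most $f_0^{-2}$ and tends to $f(\theta)^{-2}$. Bounded convergence with respect to $m$ gives (4), and completes the proof of Proposition 1. ∎
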